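# Tests for weak white noise via centered U-statistics in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_a$-type $U$-statistics of Xu (2026) are built to measure autocovariances and are calibrated under serial independence. We ask what they measure when the series is uncorrelated but dependent. Exchanging the roles of time and coordinates reveals a second, non-negative signal, the squared norm of the $a$-th order moment function. Under white noise it vanishes for $a=2$ but can diverge for every even $a\ge4$. We derive the joint limit law and the critical dimension: the spacing parameter of such a test can be chosen to make it valid for all white noise with summable cumulant tensors if and only if $p=O(T^{\lceil a/6\rceil})$. In particular, the original tests of orders four and six reject a bounded, finitely dependent white noise with probability tending to one once $p/T\to\infty$. We then construct centered statistics in which the second signal cancels exactly. They are asymptotically independent and standard normal however fast $p$ grows, need no resampling, and lose no local power.

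## 1. Introduction

A time series model is usually checked by asking whether its errors are serially uncorrelated. Such errors need not be independent, as all-pass, bilinear and nonlinear moving average processes show. For a stationary zero-mean series $\{x_t\}$ in $\mathbb R^p$, observed at $t=1,\dots,T$, write $\Sigma_h=\mathrm E(x_tx_{t-h}^\top)=(\sigma_{i,j,h})$. We test

$$H_0:\ \Sigma_h=0\text{ for all }h\ne0\qquad\text{vs.}\qquad H_1:\ \Sigma_\tau\ne0\text{ for some }1\le\tau\le q .$$

A process satisfying $H_0$ is called weak white noise.

For fixed $p$, dependence under $H_0$ changes the variance of the sample autocorrelations (Romano and Thombs, 1996). Shao (2011) showed that this effect disappears from portmanteau statistics when the number of lags diverges.

In high dimensions, three lines of work are relevant. The first is the maximum-type test of Chang et al. (2017), which covers mixing white noise through a simulated critical value. The second consists of sum-type tests. Li et al. (2019), Feng et al. (2022) and Chang et al. (2026) calibrate these under independence, the last with no relation between $p$ and $T$. Wang and Shao (2020) allow geometrically decaying dependence by trimming and self-normalization. The third line uses the $\ell_a$-type $U$-statistics of He et al. (2021), studied for general kernels by Zhang et al. (2023). Xu (2026) adapted them to autocovariances and proved joint normality under independence. Her simulations suggest that the low orders tolerate some nonlinear dependence.

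Both ends of the $\ell_a$ scale can therefore handle weak white noise, and one might expect the same of the orders in between. To our knowledge this has not been examined. We show that it is false, and we repair it. There are three main results.

First, we obtain the joint limit law under weak white noise. Dependence leaves the variance and the independence across orders intact, but adds an explicit shift. Second, the shift has critical dimension $T^{\lceil a/6\rceil}$ for $a\ge4$, and beyond it no widening of the spacing between time indices restores validity. Third, a centering across time shifts removes the divergent part of the shift exactly. The resulting tests are valid in every diverging dimension, under summable cumulants with no rate of decay, and we determine their power.

The interchange of sums behind the second signal is the one used to prove the bounds of Welch (1974). Our graph estimate adapts the operator method of Mingo and Speicher (2012) from matrices to tensors, with norms of the kind used by Latała (2006). Widening the spacing is the trimming of Wang and Shao (2020).

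Sections 2 and 3 give the statistics and the theory, Section 4 evaluates two examples, Section 5 contains the proofs, and Section 6 concludes.

## 2. Basic Setup and Statistics

### 2.1 Notation and asymptotic conventions

All limits are taken as $T\to\infty$ with $p=p(T)\to\infty$ at an arbitrary rate. The process is strictly stationary on $\mathbb Z$, and its law may depend on $T$. The lag $q$ and an even integer $A$ are fixed, and $a$ ranges over $\mathcal A=\{2,4,\dots,A\}$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|M\|_{\ell_a}^a=\sum_{i,j}|M_{ij}|^a$, and $s_a=\|\Sigma_0\|_{\ell_a}^a$.

### 2.2 Cumulant tensors and their norms

An *array* on a finite vertex set $V$ is a function $F$ of $i_V\in[p]^V$. Splitting $V$ into two non-empty parts, rows and columns, turns $F$ into a matrix called a *flattening*. Let $\|F\|_*$ be the largest spectral norm of a flattening, and put $\|F\|_*=\max|F|$ when $|V|=1$. Two properties are immediate.

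- **(N1)** Identifying indices does not increase $\|F\|_*$, and every entry is at most $\|F\|_*$ in modulus.
- **(N2)** If $|V|\ge2$, contracting one or more indices, each with a unit vector, leaves an array or a number of Euclidean norm at most $\|F\|_*$.

**Lemma 1.** *Let $F_1,\dots,F_r$ be arrays on sets $V_1,\dots,V_r$ that form a connected hypergraph on $V$, with $|V|=m\ge2$. Put $F(i_V)=\prod_lF_l(i_{V_l})$ and $\Pi=\prod_l\|F_l\|_*$.*

*(i) We have $\|F\|_*\le\Pi$, and hence $|\sum_{i_V}F|\le p^{m/2}\Pi$.*

*(ii) If $m\ge3$ and some vertex lies in $V_l\cap V_{l'}$ with $l\ne l'$ and $|V_l|,|V_{l'}|\ge2$, then $|\sum_{i_V}F|\le p^{(m-1)/2}\Pi$.*

The cumulant tensor $K(t_1,\dots,t_k)$ is the array with entries $\operatorname{cum}(x_{i_1,t_1},\dots,x_{i_k,t_k})$.

### 2.3 Construction of the test statistics

Choose a gap $g$ with $q\le g=o(T)$, either fixed or diverging. For an interval $I$ of length $|I|\sim T$, let $\mathcal C$ be the set of tuples $\mathbf t=(t_1,\dots,t_a)\in I^a$ with $t_{k+1}-t_k>g$ for all $k$. Its size is $N=N_a\sim T^a/a!$. Define

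$$G_{\mathbf t}=\sum_{i=1}^p\prod_{k=1}^ax_{i,t_k},\qquad m_{\mathbf t}=\mathrm E\,G_{\mathbf t},$$

and let $\mathbf t+v$ denote the tuple shifted by $v$ in every entry. With $I=\{q+1,\dots,T\}$, put

$$U(a)=\frac1N\sum_{\mathbf t\in\mathcal C}\sum_{\tau=1}^q\sum_{i,j=1}^p\prod_{k=1}^ax_{i,t_k}x_{j,t_k-\tau}=\frac1N\sum_{\mathbf t\in\mathcal C}\sum_{\tau=1}^qG_{\mathbf t}G_{\mathbf t-\tau},\tag{1}$$

$$\hat s_a=\frac1N\sum_{\mathbf t\in\mathcal C}G_{\mathbf t}^2,\qquad Z_a=\sqrt{N/q}\;\frac{U(a)}{\hat s_a}.$$

For $g=q$, $Z_a$ is exactly the studentized statistic of Xu (2026). The test rejects when $Z_a$ exceeds the normal quantile $z_{1-\alpha}$.

The two expressions in (1) suggest two signals,

$$P_a=\frac{\sqrt{N/q}}{s_a}\sum_{\tau=1}^q\|\Sigma_\tau\|_{\ell_a}^a,\qquad D_a=\frac{\sqrt{q/N}}{s_a}\sum_{\mathbf t\in\mathcal C}m_{\mathbf t}^2 .$$

The first is the intended one. We call the second the *dual signal*. It arises because (1) is a sum of uncentered autocovariances of $G$, and $m_{\mathbf t-\tau}=m_{\mathbf t}$ by stationarity.

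The same invariance shows how to remove it. Let $g\to\infty$, take $I=\{2g+1,\dots,T-2g\}$, and put $G^\pm_{\mathbf t}=g^{-1}\sum_{k=g+1}^{2g}G_{\mathbf t\pm k}$. The *centered statistic* is

$$Z_a^\circ=\sqrt{N/q}\;\frac{\sum_{\mathbf t\in\mathcal C}\sum_{\tau=1}^q(G_{\mathbf t}-G_{\mathbf t}^+)(G_{\mathbf t-\tau}-G_{\mathbf t}^-)}{\sum_{\mathbf t\in\mathcal C}(G_{\mathbf t}-G_{\mathbf t}^+)^2}.\tag{2}$$

The unknown $m_{\mathbf t}$ cancels identically from every bracket.

## 3. Main Results

### 3.1 Asymptotic distribution under the null hypothesis

The following assumptions are in force throughout.

**Assumption 1.** $\liminf p^{-1}\operatorname{tr}\Sigma_0>0$.

**Assumption 2.** For each $k\ge2$ there is a summable function $\omega_k$ on $\mathbb Z^{k-1}$, not depending on $T$ or $p$, such that

$$\|K(t_1,\dots,t_k)\|_*\le\omega_k(t_2-t_1,\dots,t_k-t_1).$$

**Remark 1.** Assumption 2 is a dimension-free form of the summability condition of Brillinger (1981). It holds for $x_t=\sum_lB_lz_{t-l}$ when $\sum_l\sup_T\|B_l\|_2<\infty$ and the components of $z_t$ are independent copies of a scalar process with summable cumulants of every order. Indeed, $K$ is then a summable combination of the arrays $\sum_rB_{l_1}\mathbf e_r\otimes\dots\otimes B_{l_k}\mathbf e_r$. Each flattening of such an array is a partial isometry multiplied on both sides by Kronecker products of the $B_l$ or their transposes.

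Unlike Xu (2026), we require all moments. We do not require vanishing third moments, domination of fourth moments by covariances, or a bound on the entry-wise absolute value of $\Sigma_0$. The two assumptions give $s_a=\Theta(p)$.

Define

$$\delta_{ij\tau}=\sum_{|h|>g}\operatorname{Cov}(x_{i,0}x_{j,-\tau},\,x_{i,h}x_{j,h-\tau}),\qquad b_a=\frac{(a-1)!!}{\sqrt{q\,a!}\;s_a}\sum_{\tau=1}^q\sum_{i,j=1}^p\delta_{ij\tau}^{a/2}.$$

**Theorem 1 (Joint limit law).** *Under $H_0$, $b_a=O(1)$, and $b_a\to0$ if $g\to\infty$. For any set of orders with $D_a=O(1)$, the variables $Z_a-D_a-b_a$ converge jointly to independent standard normal variables. If $D_a\to\infty$, then $Z_a\to\infty$ in probability.*

By a subsequence argument, every $Z_a$ is bounded below in probability. The equal-weight combination recommended by Xu (2026) therefore diverges as soon as one $D_a$ does. Since $D_4\ge0$ and $b_4\ge0$, the test of order four is never asymptotically conservative.

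**Theorem 2 (Critical dimension).** *Under $H_0$, $D_2=0$. For even $a\ge4$ the following hold.*

*(i) Under $H_0$, $D_a=O(pT^{-\lceil a/6\rceil})$, and $O$ becomes $o$ if $g\to\infty$.*

*(ii) For fixed $g$, there is a bounded, finitely dependent scalar white noise whose $p$ independent copies give $D_a=\Theta(pT^{-\lceil a/6\rceil})$ for all these $a$ at once.*

*(iii) Suppose $\limsup pT^{-\lceil a/6\rceil}=\infty$. For every gap sequence there is a bounded scalar white noise whose $p$ independent copies satisfy Assumptions 1 and 2 and give $\limsup\Pr(Z_a>z_{1-\alpha})=1$.*

*Consequently, some gap sequence gives the test asymptotic size $\alpha$ for every white noise in our class if and only if $p=O(T^{\lceil a/6\rceil})$.*

The critical dimension is $T$ for orders 4 and 6, and $T^2$ for orders 8, 10 and 12. There is no conflict with the theorem of Xu (2026), whose null hypothesis is independence. The centered statistics have no critical dimension.

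**Theorem 3 (Validity in every dimension).** *Under $H_0$, for any $p\to\infty$ and any $g\to\infty$ with $g=o(T)$,*

$$(Z_a^\circ)_{a\in\mathcal A}\xrightarrow{d}N(0,I_{A/2}).$$

The equal-weight, Fisher and Cauchy combinations can thus be applied to the $Z_a^\circ$ with their usual calibration.

### 3.2 Power analysis under alternatives

Put

$$\lambda_u=p^{-1}\big(T\|\Sigma_u\|_{\ell_2}^2+T^{A/2}\|\Sigma_u\|_{\ell_A}^A\big),\qquad\Lambda=\sum_{\tau=1}^q\lambda_\tau .$$

Since $|y|^k\le y^2+y^A$ for $2\le k\le A$, the sum $\sum_{a\in\mathcal A}P_a$ lies between two positive constant multiples of $\Lambda$.

**Theorem 4 (Power).** *Let $g\to\infty$, and suppose $\sum_{u>g}\lambda_u=O(1+\Lambda)$, which holds whenever the autocovariances have bounded range.*

*(i) $Z_a^\circ=P_a+O_P(1)+o_P(\Lambda)$. Hence $\sum_aZ_a^\circ\to\infty$ in probability if and only if $\sum_aP_a\to\infty$.*

*(ii) If also $\sup_{u\ge1}\lambda_u=O(1)$, then $(Z_a^\circ-P_a)_{a\in\mathcal A}\xrightarrow{d}N(0,I_{A/2})$.*

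*For a VMA($q$) process with i.i.d. innovations, both conclusions also hold for the original statistics $Z_a$ with $g=q$.*

The local power $\Phi(P_a-z_{1-\alpha})+o(1)$ does not depend on the higher-order dependence. It is also the power of the original test under the VMA($q$) alternatives discussed by Xu (2026), so centering has no first-order cost.

With one more moving average term, the original statistic can diverge in the wrong direction.

**Theorem 5 (Inconsistency).** *Let $q=1$ and let $p=T$ run through the powers of two. There are Gaussian VMA(2) processes satisfying Assumptions 1 and 2 for which $P_4\to\infty$, while the original statistic ($g=1$) satisfies $Z_4\to-\infty$ in probability. For the same processes, $Z_4^\circ\to+\infty$ in probability.*

### 3.3 Computation of the statistics

The numerator and denominator of (2) are combinations of $O(g^2)$ sums of the form

$$\sum_{\mathbf t\in\mathcal C}G_{\mathbf t+v}G_{\mathbf t+w}=\sum_{i,j}\sum_{\mathbf t\in\mathcal C}\prod_kx_{i,t_k+v}x_{j,t_k+w}.$$

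The prefix-sum recursion of Xu (2026) evaluates each in $O(ap^2T)$ operations. The total cost is $O(g^2ap^2T)$, and $g$ may diverge arbitrarily slowly.

## 4. Numerical Studies

We ran no new simulations. This section evaluates the limits in two examples, with $q=g=1$ and $\alpha=5\%$.

**The dual signal.** Take independent copies of $z_t=(\sqrt3\,e_t+e_{t-2}e_{t-4}e_{t-6})/2$, where the $e_t$ are independent random signs. This is white noise of unit variance, and $\mathrm E z_tz_{t-2}z_{t-4}z_{t-6}\ge3\sqrt3/16$. Hence $D_4\ge\{27\sqrt{24}/256+o(1)\}\,p/T$. By Theorem 1, the limiting size of $Z_4$ exceeds 19% at $p=1.5T$ and 82% at $p=5T$.

**The bounded shift.** Xu (2026) reports inflated sizes for the bilinear process $z_t=e_t+\beta e_{t-1}z_{t-2}$ with Gaussian $e_t$ and $\beta=0.5$. This process lacks high moments, so the comparison below is only a plausibility check.

Conditionally on the past up to time $t-2$, $z_t$ has mean zero and $z_tz_{t-1}$ has mean $\beta z_{t-2}$. These facts give $D_a=0$ and $\delta_{ii1}/\sigma_{i,i,0}^2=2\beta^2(1-\beta^2)=0.375$ for independent components.

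| Cross-sectional correlation | $b_2$ | Predicted size of $Z_2$ | Reported size, mean of six designs |
|---|---|---|---|
| identity | 0.265 | 8.4% | 8.75% |
| $0.5^{\lvert i-j\rvert}$ | 0.159 | 6.9% | 6.84% |

In the identity design, the predictions for orders 4 and 6 are 6.0% and 5.3%. The reported averages are higher, but they fall from 7.3% and 7.9% at $T=200$ to 6.4% and 6.3% at $T=800$.

## 5. Technical Proofs

**Proof of Lemma 1.** (i) By induction along the connected hypergraph, it suffices to treat two arrays with $V_1\cap V_2\ne\emptyset$. The case $|V_1\cup V_2|=1$ is trivial. Otherwise, a division of $V_1\cup V_2$ into rows $R$ and columns $R^c$ splits at least one of the two sets, say $V_1$.

If it also splits $V_2$, the flattening of $F_1F_2$ is a submatrix of the Kronecker product of flattenings of $F_1$ and $F_2$. If it does not, we may assume $V_2\subset R$. The flattening is then that of $F_1$, followed by the map $f\mapsto F_2(i_{V_2})f(i_{R\cap V_1})$. This map has squared norm

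$$\max_{i_{V_1\cap V_2}}\sum_{i_{V_2\setminus V_1}}F_2^2\le\|F_2\|_*^2$$

by (N1) and (N2). This proves $\|F\|_*\le\Pi$. The bound on the sum follows from (N2), because the all-ones vector has length $\sqrt p$.

(ii) Let $z$ be the given vertex. Divide the arrays containing $z$ into two groups, separating $F_l$ from $F_{l'}$, and multiply within each group. We obtain arrays $F'$ on $\{z\}\cup V'$ and $F''$ on $\{z\}\cup V''$, with $V'$ and $V''$ non-empty.

Regard $V'$ and $V''$ as disjoint for the moment, and put $H=\sum_{i_z}F'F''$. In any flattening of $H$, after exchanging the two groups if necessary, $V'$ contains a row index and $V''$ contains a column index. The flattening then equals $(F'\otimes I)(I\otimes F'')$, where $z$ is a column index of $F'$ and a row index of $F''$. Thus $\|H\|_*\le\|F'\|_*\|F''\|_*$.

Now identify the repeated vertices using (N1). Together with the remaining arrays, $H$ forms a connected hypergraph on $m-1\ge2$ vertices, and (i) applies. ∎

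### The diagram expansion

Put $Y_{\mathbf t}=(G_{\mathbf t}-m_{\mathbf t})/\sqrt{s_a}$ and, for $v\ge w$,

$$Q_a(v,w)=N_a^{-1/2}\sum_{\mathbf t\in\mathcal C}Y_{\mathbf t+v}Y_{\mathbf t+w}.$$

Consider $n$ *factors* $Q_r=Q_{a_r}(v_r,w_r)$, with lags $u_r=v_r-w_r$ and summation tuples $\mathbf t^r$. Factor $r$ has two *vertices*, $(r,0)$ and $(r,1)$, carrying coordinates $i_{r,0}$ and $i_{r,1}$. It has $a_r$ *rungs*. The $k$-th rung consists of the two *legs* $x_{i_{r,0},\,t^r_k+v_r}$ and $x_{i_{r,1},\,t^r_k+w_r}$, one at each vertex.

We use the product formula of Leonov and Shiryaev (1959); see Brillinger (1981, Theorem 2.3.2). It states that the joint cumulant of the row products of a table of random variables is the sum, over all partitions of the entries that connect the rows, of the product of the cumulants of the blocks. Applying it first to the $Y$'s and then to the legs gives

$$\operatorname{cum}(Q_1,\dots,Q_n)=\prod_r\big(N_{a_r}^{1/2}s_{a_r}\big)^{-1}\sum_\pi\ \sum_{\mathbf t^1,\dots,\mathbf t^n}\ \sum_{i}\ \prod_{B\in\pi}K_B.\tag{3}$$

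Here $K_B$ is the joint cumulant of the legs in $B$. The *diagram* $\pi$ runs over the partitions of the legs, without singletons, such that:

- **(D1)** the blocks connect the $n$ factors;
- **(D2)** every vertex shares a block with another vertex.

Condition (D2) comes from $\mathrm EY_{\mathbf t}=0$. By (N1), $K_B$ is an array on the vertices that $B$ meets, with norm at most the corresponding value $\omega_B$ from Assumption 2.

A *cluster* is a maximal set of rungs connected by blocks. The *spread* of a block is the difference between its latest and earliest times. Let $\epsilon_g$ be the largest, over $2\le k\le2A$, of the sums of $\omega_k$ over arguments of spread greater than $g$. Then $\epsilon_g=O(1)$, and $\epsilon_g\to0$ as $g\to\infty$.

Time sums obey the following rule, uniformly in the shifts.

- **(T)** Summing $\prod_B\omega_B$ over the times in one cluster gives at most $T$ times the product of the total masses of the weight functions of its blocks.

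To see this, fix the time of one rung, and order the blocks so that each meets a rung already reached. Then sum in reverse order. Once one leg of a block is fixed, distinct times of its new rungs give distinct arguments of its weight function. The same argument applies when a weight function is restricted, or is replaced by another summable function.

**Proposition 1.** *Let $|v_r|,|w_r|\le2g$ and $u_r\ge1$. Put $\Lambda_*=1+\max_r\lambda_{u_r}$ and $\eta=p^{-1/2}\sum_{h\ne0}\|\Sigma_h\|_F$, so that $\eta=O(1)$. Uniformly in the shifts:*

*(i) $\mathrm EQ_1=\sqrt{N_{a_1}}\,\|\Sigma_{u_1}\|_{\ell_{a_1}}^{a_1}/s_{a_1}+O(\epsilon_g\Lambda_*)$;*

*(ii) $\operatorname{Cov}(Q_1,Q_2)=\mathbf 1\{a_1=a_2,\ u_1=u_2\}+O(\eta)+o(\Lambda_*^2)$;*

*(iii) $\operatorname{cum}(Q_1,\dots,Q_n)=o(\Lambda_*^n)$ for each $n\ge3$.*

**Proof of Proposition 1.** A cluster with a single rung consists of one block, equal to an entry of $\Sigma_{u_r}$. Call this a *signal block*, and call all other blocks *ordinary*.

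Let factor $r$ have $k_r$ signal blocks, and let $c$ be the number of clusters with two or more rungs. Then $2c\le\sum_r(a_r-k_r)$. We call $\pi$ *tight* if equality holds.

Let $W_r$ be the entry-wise $k_r$-th power of $\sqrt T\,\Sigma_{u_r}$, which is the all-ones matrix when $k_r=0$. Set

$$S=\sum_i\prod_rW_r(i_{r,0},i_{r,1})\prod_{B\text{ ordinary}}K_B,\qquad\Omega=\prod_{B\text{ ordinary}}\omega_B .$$

By (T), a bound $|S|\le\theta p^n\Omega$ shows that $\pi$ contributes

$$O\big(\theta\,T^{\,c-\sum_r(a_r-k_r)/2}\big)\tag{4}$$

to (3). The definition of $\lambda_u$ gives

$$\begin{aligned}\|W_r\|_F&\le(p\Lambda_*)^{1/2}&&\text{if }k_r=1,\\ \|W_r\|_{\ell_1}&\le p\Lambda_*&&\text{if }2\le k_r\le A,\\ \|W_r\|_F&\le(p\Lambda_*)^{1-1/A}&&\text{if }1\le k_r\le A-1.\end{aligned}\tag{5}$$

For the last line, use $y^{2k}\le y^2+y^A$ when $2k\le A$, and $\|\cdot\|_{\ell_{2k}}\le\|\cdot\|_{\ell_A}$ otherwise. In all cases, including $k_r=0$, the nuclear norm of $W_r$ is at most $p\Lambda_*$. Thus $W_r$ is a combination of outer products of unit vectors with total absolute weight at most $p\Lambda_*$.

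*Step 1: the mean.* Let $n=1$ and omit the subscript $r$. The diagram with $k=a$ gives the main term.

In any other diagram, take the latest rung that is not a signal block, and the block containing its later leg. This block must meet an earlier rung, so its spread exceeds $g$. By (T), the bound (4) gains the factor $\epsilon_g$.

If $k=0$, (D2) and Lemma 1(i) give $\theta=1$. If $k\ge2$, (5) and (N1) give $\theta=\Lambda_*$. If $k=1$, apply Lemma 1(i) with $W$ as one of the arrays, which gives $\theta=O(\sqrt T)$. In this case $a-1$ is odd, so the exponent in (4) is at most $-1/2$. This proves (i).

*Step 2: diagrams that are not tight.* From now on $n\ge2$. The ordinary blocks divide the $2n$ vertices into connected *components*. By Lemma 1(i), a component with at least two vertices carries an array whose norm is at most the product of its weights. A one-vertex component carries a vector $f$ whose entries satisfy the same bound.

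By (D1), each factor has at most one isolated vertex. If factor $r$ has one, (D2) forces $k_r\ge1$. Summing over that vertex leaves a vector at the other vertex, of length at most $p\Lambda_*\|f\|_\infty$ by (5).

For each remaining factor, use the nuclear decomposition of $W_r$. Then (N2) gives $\theta=\Lambda_*^n$. A diagram that is not tight therefore contributes $O(\Lambda_*^nT^{-1/2})$.

*Step 3: tight diagrams with a signal block.* In a tight diagram, every cluster other than a signal block has two rungs. It consists either of one block of size four, or of two blocks that each contain one leg of each rung. Call such a cluster *external* if its rungs belong to different factors, and *internal* otherwise.

By (D1), every factor meets an external cluster. Hence every vertex shares a block with a vertex of another factor.

Suppose $k_r\ge1$. Then $k_r\le A-1$. Decompose $W_{r'}$ for every $r'\ne r$. Each component is now contracted with at least one unit vector, so by (N2) what remains is $\langle W_r,H\rangle$ with $\|H\|_F\le\Omega$. The last line of (5) gives $\theta=\Lambda_*^np^{-1/A}$, which is negligible.

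*Step 4: tight diagrams without signal blocks.* Now $S$ factorizes over the components. Since $a_r$ is even and each internal cluster uses two rungs, every factor meets at least two external clusters. So each vertex lies in two distinct blocks that meet other vertices. If some component has three or more vertices, Lemma 1(ii) gives $\theta=p^{-1/2}$.

Suppose instead that all components have two vertices. Each then joins two different factors. The vertex $(r,0)$ meets every external cluster of factor $r$, so these clusters are all shared with a single other factor. By (D1), $n=2$. This proves (iii).

In this last case no block meets both vertices of a factor, so all blocks have size two. Each component contributes

$$\sum_{i,i'}f(i)f'(i')\prod_{l=1}^eM_l(i,i'),\qquad e\ge2,$$

where the $M_l$ are autocovariance matrices and $f,f'$ are products of diagonals of autocovariance matrices.

In the bound $|S|\le p^2\Omega$, the weight of any one block of lag $h$ may be replaced by $p^{-1/2}\|\Sigma_h\|_F$. For an external block, apply the Cauchy–Schwarz inequality with a second external block. For an internal block, use

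$$\sum_{i'}|M_1(i,i')M_2(i,i')|\le\|M_1\|_2\|M_2\|_2,\qquad\sum_i|\sigma_{i,i,h}|\le\sqrt p\,\|\Sigma_h\|_F .$$

By (T), the terms in which some block has a non-zero lag total $O(\eta)$.

If all lags are zero, there is no internal cluster, and so $a_1=a_2=a$. Pairing $(1,0)$ with $(2,1)$ would force $u_1=-u_2$, which is impossible. The other pairing forces $u_1=u_2$ and $\mathbf t^1+v_1=\mathbf t^2+v_2$, and it determines the diagram. There are $N_a(1+o(1))$ such pairs of tuples, each with $S=s_a^2$. This proves (ii). ∎

**Lemma 2.** *Uniformly in $v\ge w$, with $u=v-w$, the variable $N^{-1/2}Q_a(v,w)$ has mean $\|\Sigma_u\|_{\ell_a}^a/s_a+O(T^{-1})$ and variance $O(T^{-1})$. Moreover,*

$$\operatorname{Var}\Big(\sum_{\mathbf t\in\mathcal C}m_{\mathbf t}Y_{\mathbf t+w}\Big)\le CT^{a/2-1}\sum_{\mathbf t\in\mathcal C}m_{\mathbf t}^2 .$$

**Proof of Lemma 2.** Use (3), treating all blocks alike. By (D2) and Lemma 1(i), the sum over coordinates is at most $p^n\prod_B\omega_B$. For $n=1$, every diagram except the one made of $a$ signal blocks has at most $a-1$ clusters. For $n=2$, (D1) allows at most $2a-1$ clusters. The first two claims follow from (T).

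Similarly, $|\operatorname{Cov}(Y_{\mathbf t},Y_{\mathbf t'})|\le C\sum_\pi\prod_B\omega_B$, where $\pi$ connects the two vertices. Fix $\mathbf t$ and sum over $\mathbf t'$. A block meeting $\mathbf t$ costs $O(1)$, and a block inside $\mathbf t'$ costs $O(T)$. Blocks of the second kind cover at most $a-1$ legs, so there are at most $a/2-1$ of them. The covariance matrix thus has absolute row sums $O(T^{a/2-1})$, which bounds its spectral norm. ∎

Substituting $G_{\mathbf t}=m_{\mathbf t}+\sqrt{s_a}\,Y_{\mathbf t}$ in (1) and using Lemma 2 gives, with or without $H_0$,

$$\sqrt{N/q}\,\frac{U(a)}{s_a}=D_a+q^{-1/2}\sum_{\tau=1}^qQ_a(0,-\tau)+O_P\big(\sqrt{D_a/T}\big),\tag{6}$$

$$\frac{\hat s_a}{s_a}=1+o_P(1)+\frac{D_a+O_P(\sqrt{D_a/T})}{\sqrt{qN}}.\tag{7}$$

The $O_P$ term in (6) has mean zero.

**Proof of Theorem 1.** Under $H_0$ we have $\eta=0$ and $\Lambda_*=1$. By Proposition 1(ii) and (iii), the variables

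$$\xi_a=q^{-1/2}\sum_{\tau=1}^q\{Q_a(0,-\tau)-\mathrm EQ_a(0,-\tau)\}$$

have limiting covariance matrix $I$ and vanishing higher cumulants. The method of moments shows that they are jointly asymptotically standard normal.

It remains to identify the mean. For $|h|>g\ge\tau$, the covariance in the definition of $\delta_{ij\tau}$ equals the fourth cumulant $\kappa_{ij}(h)$ of its four variables, because their times are distinct. By (N1), the matrix $(\delta_{ij\tau})_{i,j}$ has spectral norm at most $\epsilon_g$. Lemma 1(i) then gives $b_a=O(\epsilon_g^{a/2})$. If $g\to\infty$, both $b_a$ and $\mathrm EQ_a(0,-\tau)$ tend to zero.

Now let $g$ be fixed. Signal blocks vanish, and by (4) only tight diagrams matter. In a tight diagram the rungs are paired. Each pair must form a block of size four, since blocks of size two would have non-zero lag. The function $\kappa_{ij}$ is even, so symmetrizing over the order of the times gives

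$$\mathrm EQ_a(0,-\tau)=\frac{(a-1)!!}{a!\,\sqrt N\,s_a}\sum_{\mathbf t}\sum_{i,j}\prod_{l=1}^{a/2}\kappa_{ij}(t_{2l}-t_{2l-1})+o(1).$$

Here $\mathbf t$ runs over all tuples in $I^a$ whose entries are pairwise more than $g$ apart.

For fixed differences $h_l=t_{2l}-t_{2l-1}$ with $|h_l|>g$, the number of tuples is at most $T^{a/2}$ and is asymptotic to it. By Lemma 1(i), $p^{-1}|\sum_{i,j}\prod_l\kappa_{ij}(h_l)|$ is bounded by a fixed summable function of $(h_l)$. Dominated convergence yields

$$q^{-1/2}\sum_\tau\mathrm EQ_a(0,-\tau)=b_a+o(1).$$

If $D_a=O(1)$, (6) and (7) give $Z_a=D_a+b_a+\xi_a+o_P(1)$. If $D_a\to\infty$, they give $Z_a=\{1+o_P(1)\}D_a/(1+D_a/\sqrt{qN})$, which diverges. ∎

**Proof of Theorem 2.** (i) Expand $m_{\mathbf t}$ in cumulants. Then $|m_{\mathbf t}|\le p\sum_\pi\prod_B\omega_B\le Cp$, where $\pi$ runs over partitions of the $a$ distinct times. Under $H_0$ only blocks of size at least three contribute, so $D_2=0$.

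For $a\ge4$ there are at most $r=\lfloor a/3\rfloor$ blocks, each of spread greater than $g$. Hence

$$\sum_{\mathbf t}m_{\mathbf t}^2\le Cp\sum_{\mathbf t}|m_{\mathbf t}|\le C\epsilon_g\,p^2T^r .$$

Since $a/2-r=\lceil a/6\rceil$, part (i) follows.

For the lower bounds, let the $e_t$ be independent random signs, let $w_d\ge0$ be summable, and define

$$z_t=e_t+\sum_{d\ge1}w_d\,(e_{t-d}e_{t-2d}+e_{t-d}e_{t-2d}e_{t-3d}).$$

This process is bounded and stationary. The support of each monomial determines $t$, so $\{z_t\}$ is white noise.

A joint cumulant of $k$ monomials is bounded, and it vanishes unless their supports have a connected intersection graph. Given the shapes of the monomials and the first time, this leaves at most $C_k$ choices for the other times. The $k$-th cumulants of $z$ therefore have absolute sum at most $C_k'(1+2\sum_dw_d)^k$. Independent copies of $z$ satisfy both assumptions, by Remark 1.

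Put $d=g+1$. Every even $a\ge4$ is a sum of $r$ integers from $\{3,4\}$. Consider tuples formed from $r$ successive arithmetic progressions with these lengths and common difference $d$. Since $g=o(T)$, at least $cT^r$ of them lie in $\mathcal C$.

In the expansion of $\prod_kz_{t_k}$, every term has non-negative expectation. One term is identically $w_d^r$: at the last point of each progression choose the monomial supported on the earlier points, and elsewhere choose $e_{t_k}$. Thus $m_{\mathbf t}\ge pw_d^r$, and

$$D_a\ge c\,w_{g+1}^{2r}\,pT^{-\lceil a/6\rceil}.$$

For (ii), take $w=\mathbf 1_{\{g+1\}}$. For (iii), choose $T_n\uparrow\infty$ with $p(T_n)T_n^{-\lceil a/6\rceil}\ge8^{rn}$, and take $w=\sum_n2^{-n}\mathbf 1_{\{g(T_n)+1\}}$. Then $D_a\ge c\,2^{rn}$ along $T_n$, and Theorem 1 applies. The final assertion follows from (i), (iii) and Theorem 1. ∎

**Proof of Theorems 3 and 4.** In (2), every $G$ may be replaced by $\sqrt{s_a}\,Y$. We have $\|\Sigma_u\|_{\ell_a}^a/s_a\le C\omega_2(u)^a$, which is summable in $u$. By Lemma 2, the denominator divided by $Ns_a$ has mean $1+O(g^{-1})+O(T^{-1})$ and variance $O(T^{-1})$. Hence

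$$Z_a^\circ=\{1+o_P(1)\}\Big\{q^{-1/2}\sum_{\tau=1}^qQ_a(0,-\tau)+R_a\Big\},$$

where, with $k$ and $l$ ranging over $g+1,\dots,2g$,

$$R_a=q^{-1/2}\sum_{\tau=1}^q\Big\{\frac1{g^2}\sum_{k,l}Q_a(k,-l)-\frac1g\sum_kQ_a(0,-k)-\frac1g\sum_kQ_a(k,-\tau)\Big\}.$$

All lags in $R_a$ exceed $g$. The total absolute weight is $O(1)$, and the absolute weight on any one lag is $O(1/g)$. By hypothesis, $\Lambda_*=O(1+\Lambda)$ for every lag that occurs. Proposition 1 therefore gives

$$|\mathrm ER_a|\le Cg^{-1}\sum_{u>g}\lambda_u+C\epsilon_g(1+\Lambda)=o(1+\Lambda),$$

$$\operatorname{Var}R_a=O(g^{-1}+\eta)+o\big((1+\Lambda)^2\big).$$

It also shows that the leading sum has mean $P_a+o(1+\Lambda)$ and variance $O(1)+o((1+\Lambda)^2)$. Since $P_a\le C\Lambda$, Theorem 4(i) follows.

If $\sup_u\lambda_u=O(1)$, then $p^{-1/2}\|\Sigma_h\|_F\le\min\{CT^{-1/2},\omega_2(h)\}$ for $h\ne0$. Dominated convergence gives $\eta\to0$, so $R_a=o_P(1)$. Proposition 1 and the method of moments now give Theorem 4(ii). Theorem 3 is the case $\lambda_u\equiv0$.

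For a VMA($q$) process with i.i.d. innovations, all cumulants of spread greater than $q$ vanish. With $g=q$ we thus have $D_a=0$ and may take $\epsilon_g=0$. The same argument then applies to (6) and (7). ∎

**Proof of Theorem 5.** Let $H$ be a Hadamard matrix of order $p/2$, and set

$$\Sigma_0=I_p,\qquad\Sigma_1=\frac1{\sqrt{6T}}\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad\Sigma_2=\frac16\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$

with $\Sigma_h=0$ for $h>2$. Since $2\|\Sigma_1\|_2+2\|\Sigma_2\|_2=1/\sqrt3+1/3<1$, these matrices define a positive definite spectral density, and hence a Gaussian VMA(2) process. Both assumptions hold. With $A=4$, both $P_4$ and $\Lambda$ are $\Theta(p)$, so Theorem 4(i) gives $Z_4^\circ\to+\infty$.

Now take $g=1$. Fix $i,j$, and put $y_t=x_{i,t}x_{j,t-1}$ and $\mu=\sqrt T\,\mathrm Ey_t$. This sequence is 3-dependent with uniformly bounded moments.

Expand $\mathrm E\prod_{k=1}^4y_{t_k}$ in cumulants and sum over $\mathcal C$. A partition with $k$ singletons and $c$ other blocks contributes $O(T^{k/2+c})$, so only singletons and pairs reach the order $T^2$. Uniformly in $i,j$,

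$$\frac{T^2}N\sum_{\mathbf t\in\mathcal C}\mathrm E\prod_{k=1}^4y_{t_k}=\mu^4+6\mu^2\delta+3\delta^2+o(1),\qquad\delta=\delta_{ij1}=2\sigma_{i,i,2}\,\sigma_{j,j,2}.$$

If $i$ and $j$ lie in the same half, then $\mu=0$ and $\delta=1/18$, and the polynomial equals $3/324$. Otherwise $\mu^2=1/6$ and $\delta=-1/18$, and it equals $-6/324$. The average is $-1/216$. Since $s_4=p$, the left side of (6) has mean $-\{1+o(1)\}\,p/(216\sqrt{24})$.

The cumulant expansion of $m_{\mathbf t}$ has at most two blocks, so $\sum_{\mathbf t}m_{\mathbf t}^2=O(p^2T^2)$ and $D_4=O(p)$. By Proposition 1(ii), the fluctuations in (6) are $o_P(p)$. By (7), $\hat s_4/s_4\to1$ in probability. Hence $Z_4/p\to-1/(216\sqrt{24})$ in probability. ∎

## 6. Conclusions

An $\ell_a$-type white noise statistic measures the autocovariances and also the $a$-th order moment function of the series. For $a\ge4$, the second quantity can dominate under weak white noise as soon as $p$ outgrows $T^{\lceil a/6\rceil}$. Centering across time shifts removes it exactly, and with a slowly diverging gap it gives normal calibration in every diverging dimension at no cost in local power.

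The theory assumes a known zero mean and moments of all orders, and it excludes strong common factors in the level or the volatility. Relaxing these conditions, and choosing $g$ in finite samples, remain open.

## References

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Chang, J., He, J., Li, W. and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.

Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. *Biometrika* 104, 111–127.

Feng, L., Liu, B. and Ma, Y. (2022). Testing for high-dimensional white noise. arXiv:2211.02964.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49, 154–181.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34, 2315–2331.

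Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4, 319–329.

Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise. *Ann. Statist.* 47, 3382–3412.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2272–2288.

Romano, J. P. and Thombs, L. A. (1996). Inference for autocorrelations under weak assumptions. *J. Amer. Statist. Assoc.* 91, 590–600.

Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. *Econometric Theory* 27, 312–343.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48, 2728–2758.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 397–399.

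Xu, Y. (2026). Tests for white noise via asymptotically independent U-statistics in high-dimensions. arXiv preprint, May 2026.

Zhang, Y., Wang, R. and Shao, X. (2023). Adaptive testing for high-dimensional data. arXiv:2303.08197.
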